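\documentclass[1p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Vertic}{\textup{Vert}}
\newcommand{\Conv}{\textup{Conv}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\Per}{\mathcal{P}}

\begin{document}
\begin{frontmatter}

\title{Short proofs for teaching sets of $k$-threshold functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $\{0,1\}$-valued function on the grid $\{0,\dots,n-1\}^d$ is $k$-threshold if its ones are cut out by $k$ linear inequalities.
A teaching set identifies the function within a given class, and a point is essential if changing the value there gives another member of the class.
Zamaraeva proved that, in the class of all polytopes with vertices in the grid, the essential points form the only minimal teaching set.
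For polygons she bounded its size in terms of $n$, the perimeter and the smallest angle.
We give short proofs of these results and show that the angle is not needed: the size is at most five times the perimeter.
We also derive her two results on planar $2$-threshold functions, the nine-point teaching set and the $\Omega(n^2)$ bound on the number of minimal teaching sets, from one observation on the signs of two linear forms.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Fix integers $n\ge 2$ and $d\ge 1$, and put $E_n^d=\{0,\dots,n-1\}^d$.
Our notation follows \cite{Zam}.
For $f:E_n^d\to\{0,1\}$ write $M_\nu(f)=f^{-1}(\nu)$, and let $P(f)=\Conv(M_1(f))$ be the convex hull of the ones of $f$.
We call $f$ \emph{$k$-threshold} if
\begin{equation}\label{eq:system}
M_1(f)=\{x\in E_n^d:\ \lambda_1(x)\le 0,\ \dots,\ \lambda_k(x)\le 0\}
\end{equation}
for some affine functions $\lambda_1,\dots,\lambda_k$ on $\mathbb{R}^d$, and \emph{threshold} if one inequality suffices.
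The corresponding classes are $\T(d,n,k)$ and $\T(d,n)$.
Threshold functions with $f=f_1\land\dots\land f_k$ form a \emph{defining set} of $f$.
Let $\T(d,n,*)=\bigcup_k\T(d,n,k)$.
Since a polytope is an intersection of finitely many half-spaces,
\begin{equation}\label{eq:convex}
f\in\T(d,n,*)\iff P(f)\cap M_0(f)=\emptyset .
\end{equation}

Let $f$ belong to a class $\mathcal{C}$.
A set $T\subseteq E_n^d$ is \emph{teaching} for $f$ if every other member of $\mathcal{C}$ differs from $f$ somewhere on $T$.
We write $\sigma(f,\mathcal{C})$ for the least size of a teaching set and $J(f,\mathcal{C})$ for the number of inclusion-minimal ones.
In Angluin's model of learning with membership queries \cite{Angluin}, at least $\sigma(f,\mathcal{C})$ queries are needed to identify $f$.
A point is \emph{essential} if changing $f$ at that point alone produces a member of $\mathcal{C}$.
The set $S(f,\mathcal{C})$ of such points is contained in every teaching set.

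For a threshold function $h$ on the planar grid the situation is well understood (see \cite{SZ} and \cite[Section 3]{ABZ}):
\begin{equation}\label{eq:known}
S(h,\T(2,n))\ \text{is a teaching set of $h$ and has at most $4$ points.}
\end{equation}
For conjunctions of threshold functions Zamaraeva \cite{Zam} proved the following.
\begin{enumerate}
\item[(A)] With respect to $\T(d,n,*)$, every function has exactly one minimal teaching set. It is the set of essential points and has an explicit description \cite[Theorem 8, Corollary 11]{Zam}.
\item[(B)] If $d=2$ and $P(f)$ has positive area, perimeter $\Per$ and smallest angle $q_{\min}$, then this set has $O(\min(n,\Per+1/q_{\min}))$ points \cite[Theorem 13]{Zam}.
\item[(C)] Suppose that $f=f_1\land f_2\in\T(2,n,2)$ has a one on the boundary of the grid and that neither factor vanishes at an essential point of the other. Then the defining pair is unique and nine points teach $f$ \cite[Theorem 20]{Zam}. Moreover, a function in $\T(2,n,2)$ can have $\Omega(n^2)$ minimal teaching sets \cite[Lemma 23]{Zam}.
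\end{enumerate}
Further bounds for $\T(2,n,2)$ appear in \cite{Zam2}.
Zamaraeva and \v{Z}uni\'c \cite{ZZ} obtained a uniqueness theorem related to (C), for pairs of prime segments, by analysing orientations of triangles.
We know of no proofs of (A)--(C) themselves other than the original ones.

In this paper we prove (A)--(C) in full, without using any statement of \cite{Zam}.
The original proof of (A) is already short, but it asserts its key existence step without argument.
Here the gain is modest: one extremal choice supplies that step and removes the division into cases.
The gain is larger for (B) and (C).
For (B), a homothety of ratio $4$ replaces the auxiliary parallel polygon and all the trigonometry, and gives the stronger bound $5\Per$.
For (C), a sign argument replaces three propositions on separation lines, the case analysis and the geometry of a quadrilateral.
Apart from elementary convexity, the proofs use only Pick's formula and, to get the number nine, fact \eqref{eq:known}. Both are also used in \cite{Zam}.

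Section 2 contains the sign argument.
Statements (A), (B) and (C) are proved in Subsections 3.1, 3.2 and 3.3, and only the last of these depends on Section 2.
Section 4 comments on higher dimensions.

\section{Teaching sets of a conjunction of two threshold functions}

We show when teaching sets of two factors, together with one more point, determine both factors.
The idea of adding one point, and the first paragraph of the proof, come from \cite[Theorem 20]{Zam}.

\begin{proposition}\label{prop:signs}
Let $f=f_1\land f_2$ with $f_1,f_2\in\T(2,n)$.
Let $T_1\subseteq M_1(f_2)$ and $T_2\subseteq M_1(f_1)$ be teaching sets of $f_1$ and $f_2$, respectively, with respect to $\T(2,n)$.
Suppose that $z\in M_1(f)$ lies on the boundary of a closed half-plane containing $T_1\cup T_2$.
If $g_1,g_2\in\T(2,n)$ and $g_1\land g_2$ agrees with $f$ on $T_1\cup T_2\cup\{z\}$, then $\{g_1,g_2\}=\{f_1,f_2\}$.
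\end{proposition}
\begin{proof}
On $T_i$ we have $g_1\land g_2=f=f_i$.
Suppose that some $g_j$ equals some $f_i$, say $g_1=f_1$.
Then $g_1=1$ on $T_2$, so $g_2$ agrees with $f_2$ on $T_2$, and $g_2=f_2$ as required.

Otherwise, for all $i,j\in\{1,2\}$ there is a point $p_{ij}\in T_i$ at which $g_j$ differs from $f_i$.
Since $f_i=g_1\land g_2$ and $f_{3-i}=1$ on $T_i$, the values at $p_{ij}$ are
$$
f_i=0,\qquad f_{3-i}=1,\qquad g_j=1,\qquad g_{3-j}=0.
$$
Take $z$ as the origin.
All four functions equal $1$ at $z$.
After relaxing their inequalities slightly and rescaling, we may therefore write them as $F_i(x)\le 1$ and $G_j(x)\le 1$ with linear forms $F_i$, $G_j$.
The forms $A=F_1-F_2$ and $B=G_2-G_1$ then have the following strict signs:
$$
\begin{array}{c|cccc}
 & p_{11} & p_{12} & p_{21} & p_{22}\\ \hline
A & + & + & - & -\\
B & + & - & + & -
\end{array}
$$
Hence every combination $\alpha A+\beta B$ with $(\alpha,\beta)\ne(0,0)$ is negative at some $p_{ij}$.
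In particular $A$ and $B$ are linearly independent, so every nonzero linear form on the plane is such a combination.
But the given half-plane provides a nonzero linear form that is nonnegative on $T_1\cup T_2$, a contradiction.
\end{proof}

\section{Teaching sets of $k$-threshold functions}

\subsection{The class $\T(d,n,*)$}

Let $\Vertic(P)$ be the vertex set of a polytope $P$. For $f\in\T(d,n,*)$ put
$$
D(f)=\{x\in M_0(f):\ \Conv(P(f)\cup\{x\})\cap M_0(f)=\{x\}\}.
$$
If $f\equiv0$, then $\Vertic(P(f))=\emptyset$ and $D(f)=E_n^d$. This case needs no separate treatment below.

Given a system \eqref{eq:system} for $f$, we measure how badly a point violates it by $\varphi=\max_i\lambda_i$.
This function is convex, nonpositive on $P(f)$ and positive on $M_0(f)$.
So for each $x\in M_0(f)$,
\begin{equation}\label{eq:drop}
\varphi(y)<\varphi(x)\quad\text{for all } y\in\Conv(P(f)\cup\{x\}),\ y\ne x.
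\end{equation}
Indeed, $y=tx+(1-t)p$ with $p\in P(f)$ and $0\le t<1$, whence $\varphi(y)\le t\varphi(x)$.

\begin{theorem}\label{th:unique}
Every $f\in\T(d,n,*)$ satisfies
$$
S(f,\T(d,n,*))=\Vertic(P(f))\cup D(f),
$$
and this is the only minimal teaching set of $f$ with respect to $\T(d,n,*)$.
\end{theorem}
\begin{proof}
Let $T=\Vertic(P(f))\cup D(f)$.
Changing $f$ at one point of $T$ preserves condition \eqref{eq:convex}: a vertex lies outside the hull of the remaining ones, and for $D(f)$ this is the definition.
So $T$ consists of essential points.
As every teaching set contains all essential points, it remains to show that $T$ is teaching.

Let $g\in\T(d,n,*)$ agree with $f$ on $T$.
Then $P(g)$ contains the vertices of $P(f)$, so $P(f)\subseteq P(g)$ and $f\le g$.
If $g\ne f$, choose $x\in M_1(g)\cap M_0(f)$ with $\varphi(x)$ least.
Any other zero of $f$ in $\Conv(P(f)\cup\{x\})\subseteq P(g)$ would also belong to $M_1(g)\cap M_0(f)$, and by \eqref{eq:drop} it would have a smaller value of $\varphi$.
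Thus $x\in D(f)\subseteq T$, although $g(x)\ne f(x)$. This is a contradiction.
\end{proof}

The phenomenon behind this theorem is known in abstract form.
In a convex geometry one can pass between nested closed sets one point at a time \cite{EJ}, and essential points are teaching in every shortest-path closed class \cite{KW,DFSZ}.
Inequality \eqref{eq:drop} lets us bypass both theories.

\subsection{The class $\T(2,n,*)$}

Let $f\in\T(2,n,*)$, and suppose that $P=P(f)$ has positive area.
We use the system \eqref{eq:system} with one function for each edge of $P$:
$$
\lambda_i(x)=a_{i1}x_1+a_{i2}x_2-a_{i0}.
$$
Here $\lambda_i$ vanishes on the $i$th edge, is nonpositive on $P$, and has integer coefficients with $\gcd(a_{i1},a_{i2})=1$.
With $\varphi=\max_i\lambda_i$ as before, $P=\{x:\varphi(x)\le0\}$.
Moving every edge out by one lattice step gives
$$
P'=\{x\in\mathbb{R}^2:\ \varphi(x)\le1\}.
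$$
The following description is \cite[Proposition 10]{Zam}.
Pick's formula is used in the same way there and, earlier, by Haase and Schicho \cite[Section 3.1]{HS}.

\begin{proposition}\label{prop:layer}
$D(f)=\{x\in E_n^2:\ \varphi(x)=1\}=(P'\setminus P)\cap E_n^2$.
\end{proposition}
\begin{proof}
The function $\varphi$ is integer-valued on $E_n^2$.
This gives the second equality and, by \eqref{eq:drop}, shows that grid points with $\varphi(x)=1$ belong to $D(f)$.
Conversely, let $x\in D(f)$ and $\varphi(x)=\lambda_i(x)>0$.
Take consecutive integer points $p,q$ on the $i$th edge.
Since $q-p=\pm(a_{i2},-a_{i1})$, the triangle $pqx$ has area $\lambda_i(x)/2$.
It meets $P$ only in $pq$, so by the definition of $D(f)$ its only integer points are its vertices.
By Pick's formula such a triangle has area $1/2$.
\end{proof}

The size of $D(f)$ is now controlled by a single inclusion.

\begin{lemma}\label{lem:four}
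If $u,v,w$ are three distinct vertices of $P$, then $P'\subseteq 4P-(u+v+w)$.
\end{lemma}
\begin{proof}
For each $i$, the integers $\lambda_i(u),\lambda_i(v),\lambda_i(w)$ are nonpositive.
They are not all zero, because $u,v,w$ are not collinear.
So for $x\in P'$,
$$
\lambda_i\Bigl(\frac{x+u+v+w}{4}\Bigr)
=\frac{\lambda_i(x)+\lambda_i(u)+\lambda_i(v)+\lambda_i(w)}{4}\le\frac{1-1}{4}=0 .
$$
Hence $(x+u+v+w)/4\in P$.
\end{proof}

Write $\Per(Q)$ for the perimeter of a convex polygon $Q$, and recall that it is monotone under inclusion of convex polygons.

\begin{theorem}\label{th:size}
If $f\in\T(2,n,*)$ and $P(f)$ has positive area, then
$$
|S(f,\T(2,n,*))|\le 5\,\Per(P(f))\le 20(n-1).
$$
\end{theorem}
\begin{proof}
The set $\Vertic(P)$ lies on the boundary of $P$.
By Proposition \ref{prop:layer}, $D(f)$ lies on the boundary of $P'$.
Distinct integer points are at distance at least $1$, so Theorem \ref{th:unique} and Lemma \ref{lem:four} give
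$$
|S(f,\T(2,n,*))|\le\Per(P)+\Per(P')\le\Per(P)+4\Per(P).
$$
Finally, $P$ lies in a square of perimeter $4(n-1)$.
\end{proof}

Theorem \ref{th:size} implies (B) and can be much stronger.
For $m=\lfloor\sqrt n\rfloor$, the triangle with vertices $(0,0)$, $(m,1)$, $(m+1,1)$ has $\tan q_{\min}=1/(m^2+m+1)$.
Here (B) gives $O(n)$, whereas Theorem \ref{th:size} gives $O(\sqrt n)$.

\begin{remark}\rm
The degenerate polygons can also be read off from Theorem \ref{th:unique}.
If $P(f)$ is a segment, the triangle argument above confines $D(f)$ to the two nearest parallel lattice lines, apart from at most two points on the line of the segment.
So there are at most $2n+4$ essential points.
If $P(f)=\{p\}$, then $D(f)$ consists of the grid points $x$ for which $x-p$ has coprime coordinates.
Since coprime pairs have positive density, there are $\Theta(n^2)$ of them, as in \cite[Lemma 9]{Zam}.
If $P(f)$ is empty, all $n^2$ points are essential.
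\end{remark}

\subsection{Functions in $\T(2,n,2)$ with a unique defining set}

Both parts of (C) follow from Proposition \ref{prop:signs}.
For a threshold function $h$ we abbreviate $S(h,\T(2,n))$ to $S(h)$.

\begin{theorem}\label{th:nine}
Let $f=f_1\land f_2$, where $f_1,f_2\in\T(2,n)$ and
$$
S(f_1)\cap M_0(f_2)=S(f_2)\cap M_0(f_1)=\emptyset .
$$
Suppose that $f(z)=1$ at some grid point $z$ on the boundary of $\Conv(E_n^2)$.
Then no other pair of threshold functions defines $f$, and $\sigma(f,\T(2,n,2))\le 9$.
\end{theorem}
\begin{proof}
The line through a side of the square containing $z$ bounds a half-plane that contains the whole grid.
By \eqref{eq:known}, Proposition \ref{prop:signs} therefore applies with $T_i=S(f_i)$.
It shows that $\{f_1,f_2\}$ is the only pair whose conjunction agrees with $f$ on $S(f_1)\cup S(f_2)\cup\{z\}$.
This set has at most $4+4+1$ points.
\end{proof}

As in \cite{Zam}, we obtain many minimal teaching sets by varying the extra point.
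We use a different function, the square with two small opposite corners cut off, for which almost every grid point will do.

\begin{lemma}\label{lem:many}
For every $n\ge5$ there is $f\in\T(2,n,2)$ with $J(f,\T(2,n,2))\ge n^2-4n$.
\end{lemma}
\begin{proof}
Let $f_1$ be given by $2x_1+3x_2\ge7$, and put $a=(3,0)$, $b=(0,2)$, $c=(2,1)$.
We first check that $T_1=\{a,b,c\}$ is teaching for $f_1$ with respect to $\T(2,n)$.
Every grid point can be written as
$$
x=c+s(a-c)+t(b-c)=(2+s-2t,\ 1-s+t),\qquad s,t\in\mathbb{Z}.
$$
Since $x_1,x_2\ge0$, we cannot have $st<0$.
Let $H$ be any affine function with $H(c)\le0$ and $H(a),H(b)>0$.
If $s,t\le0$, then $H(x)\le H(c)\le 0$.
Otherwise $s,t\ge0$ are not both zero, and $H(x)\ge\min(H(a),H(b))>0$.
So the values on $T_1$ determine the value at $x$.

The reflection $\rho(x)=(n-1-x_2,\,n-1-x_1)$ preserves the grid and the form $\delta(x)=x_1-x_2$.
Put
$$
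f_2=f_1\circ\rho,\qquad T_2=\rho(T_1),\qquad f=f_1\land f_2,\qquad T=T_1\cup T_2 .
$$
On $T_2$ we have $2x_1+3x_2\ge5n-14\ge7$.
Hence $T_2\subseteq M_1(f_1)$ and, by symmetry, $T_1\subseteq M_1(f_2)$.

The values of $\delta$ at $a,b,c$ are $3,-2,1$.
So the $2$-threshold function whose ones are the grid points with $\delta=1$ agrees with $f$ on $T$.
It differs from $f$ at $(0,n-1)$, and therefore $T$ is not teaching.
On the other hand, $T$ lies in the strip $-2\le\delta\le3$.
By Proposition \ref{prop:signs}, $T\cup\{z\}$ is teaching for each $z\in M_1(f)$ with $\delta(z)\notin\{-1,0,1,2\}$.
A minimal teaching subset of $T\cup\{z\}$ has $z$ as its only point outside $T$, so different $z$ give different minimal teaching sets.

The four excluded diagonals contain $4n-4$ grid points.
Off these diagonals, $f$ vanishes only at $a,b,\rho(a),\rho(b)$.
This leaves $n^2-4n$ choices of $z$.
\end{proof}

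\section{Open problems}

Zamaraeva \cite{Zam} asked for bounds on the number of essential points of a polytope when $d>2$. We do not answer that question.
Lemma \ref{lem:four} extends to $d$-dimensional polytopes with ratio $d+2$, by taking $d+1$ affinely independent vertices.
The obstacle is Proposition \ref{prop:layer}.
If $P(f)$ is the tetrahedron spanned by the origin and the three unit vectors, then every grid point $(p,q,1)$ with $\gcd(p,q)=1$ belongs to $D(f)$, yet it violates $x_1+x_2+x_3\le1$ by $p+q$.
This fixed tetrahedron thus has $\Omega(n^2)$ essential points, so no bound in terms of $P(f)$ alone exists for $d=3$.
It is natural to ask whether $O(n^{d-1})$ points suffice to teach every full-dimensional polytope when $d$ is fixed.

\begin{thebibliography}{10}

\bibitem{Zam}
E. Zamaraeva,
On teaching sets of $k$-threshold functions,
Information and Computation. 2016, V.251, pp 301--313.
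Statement numbers refer to arXiv:1502.04340.

\bibitem{Angluin}
D. Angluin,
Queries and concept learning,
Machine Learning. 1988, V.2, pp 319--342.

\bibitem{SZ}
V. N. Shevchenko, N. Yu. Zolotykh,
On the complexity of deciphering the threshold functions of $k$-valued logic,
Dokl. Math. 1998, V.58, pp 268--270.

\bibitem{ABZ}
M. A. Alekseyev, M. G. Basova, N. Yu. Zolotykh,
On the minimal teaching sets of two-dimensional threshold functions,
SIAM J. Discrete Math. 2015, V.29, pp 157--165. arXiv:1307.1058.

\bibitem{Zam2}
E. M. Zamaraeva,
On teaching sets for $2$-threshold functions of two variables,
J. Appl. Ind. Math. 2017, V.11, pp 130--144.

\bibitem{ZZ}
E. Zamaraeva, J. \v{Z}uni\'c,
A characterization of $2$-threshold functions via pairs of prime segments,
Theoretical Computer Science. 2022, V.919, pp 1--17.

\bibitem{EJ}
P. H. Edelman, R. E. Jamison,
The theory of convex geometries,
Geometriae Dedicata. 1985, V.19, pp 247--270.

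\bibitem{KW}
D. Kuzmin, M. K. Warmuth,
Unlabeled compression schemes for maximum classes,
J. Mach. Learn. Res. 2007, V.8, pp 2047--2081.

\bibitem{DFSZ}
T. Doliwa, G. Fan, H. U. Simon, S. Zilles,
Recursive teaching dimension, VC-dimension and sample compression,
J. Mach. Learn. Res. 2014, V.15, pp 3107--3131.

\bibitem{HS}
C. Haase, J. Schicho,
Lattice polygons and the number $2i+7$,
Amer. Math. Monthly. 2009, V.116, pp 151--165.
Section numbers refer to arXiv:math/0406224.

\end{thebibliography}
\end{document}
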